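# Arbitrary Sequences and Extensive Entropy in a Lightly Loaded Hebbian Network of Steep Non-Monotonic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network which learns random concepts from many examples, and whose neurons fatigue at a field below the retrieval field. For steep analog neurons and a small but extensive load, we prove that with high probability every infinite sequence of concepts is recalled, in order, from some initial state. This holds in the finite network, for all times, from bounded to full connectivity. For the plain fully connected Hebb matrix, self-couplings included, one can also prescribe approximately a small set of neurons to be wrong at each recall. The orbits which stay with a single concept then carry a topological entropy and a box dimension proportional to the number of neurons. For three-state neurons in the extremely diluted limit, again at small load, every finite sequence is recalled from a state arbitrarily weakly correlated with all concepts but the first. All these initial states are specially chosen, and no claim is made about typical ones.

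## I. Introduction

The motion of an attractor network depends both on its synapses and on its neurons. Consider the parallel dynamics

$$\sigma_{i,t+1}=F(h_{it}),\qquad h_{it}=\sum_jJ_{ij}\sigma_{jt},\qquad i=1,\dots,N. \tag{1}$$

If $J$ is symmetric and $F$ is sigmoidal, the attractors are fixed points and two-cycles [1]. Non-monotonic neurons, introduced to raise the storage capacity [2], escape this restriction. In the extremely diluted limit [3] their overlap with a stored pattern can oscillate chaotically [4].

Dominguez [5] found such oscillations in a network which infers concepts from examples, and measured an attractor of dimension $0.81$. He conjectured that the oscillating network remembers the concept used as its seed. He concluded that this chaos is unrelated to sequential generalization, in which several concepts are retrieved one after another. Later studies of such attractors [6,7], and the dynamical mean-field theory of the connected non-monotonic network [8], also follow one condensed pattern. They do not determine what the network can do with its other memories.

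Sequences are usually obtained by adding something to the Hebbian network, such as asymmetric couplings [9–11] or a driving input [12]. Chaotic wandering among memories [13] has been observed with dynamical thresholds [14], refractory neurons [15] and fluctuating synapses [16]. Chaos has been proved for networks with strong self-feedback [17]. Extensive chaos has been found in random asymmetric networks, numerically [18] and by a cavity calculation [19].

Here we prove that, at high gain and small load, fatigue alone lets one fixed Hebbian matrix recall every sequence of its concepts. The order is carried entirely by the initial state. For the plain connected matrix we also prove that the chaos within one concept has extensive entropy. For the three-state model of Ref. [5], with small load and many examples, we show that the seed can be lost however small the initial overlaps with the other concepts are required to be.

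The proofs rest on two constructions. The first is an orbit which passes from one concept to another with the help of a third. The second produces exponentially many preimages of an overlap vector, as local minima of a penalized potential. The idea of building symbolic dynamics on orbits that connect repellers is Marotto's [20]. Our fixed-point argument for their persistence is in the spirit of covering relations [21].

Section II gives the model and the theorems, and Sec. III reduces the dynamics to the overlaps. The three theorems are proved in Secs. IV–VI, and Sec. VII discusses their scope.

## II. The model

The concepts $\xi_i^\mu=\pm1$, $\mu=1,\dots,p$, are independent fair signs. Each has $s$ examples $\eta_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho}$. The $\lambda_i^{\mu\rho}\in\{0,\pm1\}$ are i.i.d. and independent of the concepts, with mean $b>0$ and mean square $a$. The synapses are

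$$J_{ij}=\frac{c_{ij}}{C}\sum_\mu X_{ij}^\mu,\qquad X^\mu_{ij}=\frac1{sb^2}\sum_\rho\eta_i^{\mu\rho}\eta_j^{\mu\rho},\qquad J_{ii}=0. \tag{2}$$

Here $c_{ij}\in\{0,1\}$ has mean $C/N$. The $c_{ij}$ are either all independent, or independent apart from the symmetry $c_{ij}=c_{ji}$. The load is $\alpha=p/C$.

Let $\Xi$ be the $N\times p$ matrix with rows $\xi_i$. The overlap vector of a state is $M(\sigma)=\Xi^T\sigma/N$, and $M_t=M(\sigma_t)$. We also consider the plain Hebb matrix

$$J^0=\Xi\Xi^T/N,\qquad J^0\sigma=\Xi M(\sigma). \tag{3}$$

It is the case $a=b=1$, $C=N$ of Eq. (2), with the self-couplings kept.

The *three-state* neuron of Ref. [5] and its *analog* version are

$$F_\theta(x)=\operatorname{sgn}(x)\,\mathbf 1_{|x|<\theta},\qquad G_w(x)=\langle F_\theta(x+wz)\rangle, \tag{4}$$

where $z$ is a standard Gaussian. The analog neuron is deterministic, takes values in $[-1,1]$, and has gain of order $1/w$. In our units a perfectly recalled concept produces a field close to $1$, so the threshold of Ref. [5] is $sb^2\theta$. Until Sec. VII we fix $0<\theta<1$.

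The positive constants $A,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\theta$. The relation $X\asymp Y$ means that $X/Y$ lies between two positive constants. We assume throughout that $w<w_0(\theta)$, and $o(1)$ refers to $w\to0$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $w$; the parameters $p,C,s$ may depend on $N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_\mu$ for the coordinate vectors of $\mathbb R^p$.

An *itinerary* is a sequence of concepts $\mu(t)$, $t\ge0$, whose maximal constant runs all have length at least $13$. An orbit *follows* it if

$$|M_t-\theta e_{\mu(t)}|\le Aw\qquad\text{for all }t\ge1\text{ with }\mu(t)=\mu(t+4). \tag{5}$$

Thus each change of concept takes four steps.

**Theorem 1.** *Take analog neurons and the synapses (2), with $p\ge3$ and*

$$\alpha+1/s\le b^4w^{100}. \tag{6}$$

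*Then w.h.p. every infinite itinerary is followed by some orbit.*

*Remark:* For $a=b=1$ the matrix (2) does not depend on $s$. The theorem therefore covers the standard Hopfield couplings with $p$ proportional to $N$.

**Theorem 2.** *Take analog neurons and the matrix $J^0$, with $e^{-1/w}\le\alpha=p/N\le w^{100}$. Put $\varepsilon=\alpha^5$. There is an integer $L\le A/w$ such that w.h.p. the following hold.*

*(a) Let $\tau^1,\tau^2,\dots\in\{\pm1\}^N$ be any words, each within Hamming distance $\varepsilon N$ of some concept. There is an orbit such that, for every $j\ge1$, $\tau_i^j\,h_{i,jL}\ge\theta$ at all but $Aw\varepsilon N$ sites.*

*(b) For each concept $\mu$ there is a compact forward-invariant set on which $M^\mu>0$ and $|M-M^\mu e_\mu|\le M^\mu/2$. Its topological entropy is at least $cw\varepsilon N$, and its upper box dimension is at least $cw\varepsilon N/\ln(1/w)$. The entropy of the whole network is at most $N\ln(A/w)$.*

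For three-state neurons the width $w$ is supplied by the crosstalk of the concepts:

$$w^2=\alpha\,\frac{a^2+(s-1)b^4}{sb^4}. \tag{7}$$

**Theorem 3.** *Take three-state neurons and the synapses (2) with independent $c_{ij}$. Let $0<\alpha<\alpha_0(\theta)$ and fix $s\ge b^{-4}\alpha^{-50}$. Send $N\to\infty$ and then $C\to\infty$, with $p/C\to\alpha$. Given a finite list of concepts and $\epsilon_0>0$, there is an itinerary running through the list with the following property. For each $T$ there is a random initial state for which the overlaps converge in probability and their limits follow the itinerary up to time $T$. The limiting initial overlaps with all concepts other than the first have total norm less than $\epsilon_0$.*

## III. Macroscopic dynamics

Let $\xi$ be a vector of $p$ independent fair signs, and define

$$f_\omega(m)=\langle\xi\,G_\omega(\xi\cdot m)\rangle,\qquad \hat f(m)=\frac1N\sum_i\xi_i\,G_w(\xi_i\cdot m).$$

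We omit the width when it is clear. Note that $G_w'=O(w^{-1})$ and $G_w''=O(w^{-2})$. To reach infinite times we need estimates which hold for all states at once.

**Lemma 1.** *If $p\le w^{100}N$, then w.h.p.:*

*(i) $\|\Xi^T\Xi/N-I\|=O(w^{50})$;*

*(ii) $|\hat f(m)-f_w(m)|\le w^{40}\max(|m|,2^{-N})$ for all $|m|\le2$;*

*(iii) $N^{-1}\sum_i|\xi_i\cdot u|\ge|u|/2$ for all $u$;*

*(iv) under condition (6), $|M(G_w(J\sigma))-f_w(M(\sigma))|\le w^{20}$ for all $\sigma\in[-1,1]^N$.*

*Proof.* We use Bernstein's inequality and two standard bounds [22, Theorems 4.6.1 and 4.4.5]. First, an $n\times k$ matrix $Z$ of independent fair signs satisfies

$$\|Z^TZ/n-I\|\le A(\sqrt k+t)/\sqrt n \tag{8}$$

with probability at least $1-2e^{-t^2}$, provided $\sqrt k+t\le\sqrt n$. Second, an $n\times k$ matrix with independent centered entries bounded by $2$ has norm at most $A(\sqrt n+\sqrt k)$, with probability at least $1-2e^{-n}$.

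Part (i) is Eq. (8) with $t=w^{50}\sqrt N$.

For (ii), fix $R\in\{2,1,\frac12,\dots,2^{-N}\}$ and $u,v$ in the unit ball. The variable $(w/R)(\xi\cdot u)G(R\,\xi\cdot v)$ has subexponential norm $O(1)$. Its site average therefore differs from its mean by more than $w^{42}$ with probability at most $2e^{-cw^{84}N}$. By (i), the average and the mean are $O(1)$-Lipschitz in $(u,v)$. A $w^{42}$-net of such pairs has $\exp[O(w^{100}\ln(1/w))N]$ points. A union bound over the net and over $R$ gives $|\hat f-f|=O(w^{41}R)$ on each ball $|m|\le R$, which implies (ii).

The same net argument proves (iii). Indeed, $\langle(\xi\cdot u)^4\rangle\le3|u|^4$ and Hölder's inequality give $\langle|\xi\cdot u|\rangle\ge|u|/\sqrt3$.

For (iv), let $\bar J_{ij}=N^{-1}\sum_\mu X_{ij}^\mu$, diagonal included. Then $\bar J=YY^T$, where $Y$ is the $N\times ps$ matrix of examples divided by $b\sqrt{Ns}$. Given $\Xi$, the mean $Y_0$ of $Y$ satisfies $Y_0Y_0^T=J^0$, and w.h.p.

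$$\|Y-Y_0\|\le A(s^{-1/2}+\alpha^{1/2})/b=O(w^{50}).$$

Hence $\|\bar J-J^0\|=O(w^{50})$. The diagonal entries of $\bar J$ are at most $\alpha/b^2\le w^{100}$. Its off-diagonal part $J'$ is the mean of $J$ given the examples.

For $i\ne j$ the $X_{ij}^\mu$ are independent in $\mu$, symmetric, and bounded by $b^{-2}$. So $N^2\bar J_{ij}^2/p$ has mean at most $b^{-4}$ and second moment at most $3b^{-8}$. Disjoint pairs of sites are independent, and Chebyshev's inequality gives $\sum_{i\ne j}\bar J_{ij}^2\le2p/b^4$ w.h.p.

Now condition on the examples and fix $u,\sigma\in\{\pm1\}^N$. Then $u\cdot(J-J')\sigma$ is a sum of independent centered terms bounded by $2\alpha/b^2$. Its variance is at most $2(N/C)\sum_{i\ne j}\bar J_{ij}^2\le4\alpha N/b^4$. It therefore exceeds $10w^{50}N$ with probability at most $e^{-10N}$. There are only $4^N$ pairs $(u,\sigma)$, so by convexity

$$N^{-1}\sum_i|(J\sigma-J^0\sigma)_i|=O(w^{50})\qquad\text{on all of }[-1,1]^N.$$

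Since $|G(x)-G(x')|^2\le(A/w)|x-x'|$, the states $G(J\sigma)$ and $G(J^0\sigma)$ differ by $O(w^{24})$ in root mean square. By (i), so do their overlaps. Finally $M(G(J^0\sigma))=\hat f(M(\sigma))$ and $|M(\sigma)|\le2$, so (ii) applies. ∎

## IV. Switching dynamics

We construct orbits backward in time. To cover both kinds of neuron, each step may use its own *admissible* width $\omega\in[w\sqrt\theta/4,\,w]$. We write $H_\omega(x)=\langle F_\theta(x+\omega z)^2\rangle$ for the activity, so that $H_\omega\ge|G_\omega|$. All estimates in this section are uniform in $p\ge3$.

Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. For $G=G_\omega$,

$$\omega G'(x)=2\varphi\Big(\frac x\omega\Big)-\varphi\Big(\frac{x-\theta}\omega\Big)-\varphi\Big(\frac{x+\theta}\omega\Big)=2\varphi\Big(\frac x\omega\Big)\Big[1-e^{-\theta^2/2\omega^2}\cosh\frac{\theta x}{\omega^2}\Big].$$

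So $G$ is odd, and on $x>0$ it rises to a single maximum and then decays to zero. Let $\ell$ be the inverse of the rising branch through the origin. Let $r$ be the inverse of the falling branch on $x>0$.

The first Gaussian dominates for $|x|\le\theta/4$, and the second for $x\ge3\theta/4$, with uniform relative error $o(1)$. Integrating, $G$ equals $2\Phi(x/\omega)-1$ and $\Phi((\theta-x)/\omega)$ in these two ranges, up to a factor $1+o(1)$. The usual Gaussian tail estimates give

$$\ell'(y)\asymp w\qquad\text{for }|y|\le\tfrac{1+\theta}2, \tag{9}$$

$$r'(y)\asymp-\frac{w}{y\sqrt{\ln(2/y)}},\quad r(y)=\theta+O\big(w\sqrt{\ln(2/y)}\big)\qquad\text{for }w^3\le y\le\tfrac{1+\theta}2. \tag{10}$$

The function $\psi=\varphi\circ\Phi^{-1}$ is strictly concave, since $\psi''=-1/\psi$, and it vanishes at $1$. Hence, for $\theta/2\le x\le(1+\theta)/2$,

$$\omega\,[G'(\ell(x))+G'(r(x))]=2\psi\big(\tfrac{1+x}2\big)-\psi(x)+o(1)\asymp1. \tag{11}$$

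**Lemma 2.** *Suppose $\|Df_\omega(\bar m)^{-1}\|\le\Lambda$. Then $f_\omega$ has a right inverse on the ball of radius $cw^2/\Lambda^2$ about $f_\omega(\bar m)$. It sends the center to $\bar m$, is $2\Lambda$-Lipschitz, and depends continuously on $\omega$ and $\bar m$.*

*Proof.* We have $Df(m)=\langle G'(\xi\cdot m)\,\xi\xi^T\rangle$. By Hölder's inequality, $Df$ has a Lipschitz constant $B=Aw^{-2}$ independent of $p$. If $|y-f(\bar m)|\le1/(4B\Lambda^2)$, the map

$$m\mapsto m-Df(\bar m)^{-1}(f(m)-y)$$

is a $\frac12$-contraction of the ball of radius $1/(2B\Lambda)$ about $\bar m$. Its fixed point has the stated properties. ∎

On an axis we have $f(xe_\mu)=G(x)e_\mu$ and $Df(xe_\mu)=G'(x)I$. Apply Lemma 2 at $r(\theta)e_\mu$, where $\Lambda\asymp w$. We obtain a *holding branch* $R_\mu$, defined for $|y-\theta e_\mu|\le2\delta$, with a constant $0<\delta\le\min(\theta,1-\theta)/4$. The contraction above preserves the axis, and therefore so does $R_\mu$. Writing $\perp$ for the component orthogonal to $e_\mu$, we get

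$$R_\mu(y)=\theta e_\mu+O(w),\qquad|R_\mu(y)^\perp|\le Aw\,|y^\perp|. \tag{12}$$

The next lemma is the passage between concepts. Forward in time, the old concept first turns into an equal mixture with a helper concept. The neurons on which these two agree then fatigue. The others receive almost no field, so they stay responsive and amplify a minute overlap with the new concept.

**Lemma 3.** *Let $\mu\ne\nu$ and $n_0=xe_\nu$, with $|x-\theta|\le\delta$. Let $\omega_1,\dots,\omega_4$ be admissible. There are points $n_1,\dots,n_4$, continuous in $x$ and the widths, such that*

$$f_{\omega_k}(n_k)=n_{k-1},\qquad\|Df_{\omega_k}(n_k)^{-1}\|=O(1/w),\qquad\langle H_{\omega_k}(\xi\cdot n_k)\rangle\ge\theta/6,$$

*and $n_4=\theta e_\mu+o(1)$.*

*Proof.* Relabel so that $\mu=1$, $\nu=3$ and the helper is $2$. On the span of $e_1,e_2,e_3$ use the coordinates $u=m^1+m^2$, $v=m^1-m^2$, $z=m^3$. The field $\xi^1\xi\cdot m$ takes the four values $u\pm z$, $v\pm z$, each with probability $\frac14$. The map $f$ preserves this span and acts as

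$$u'=\tfrac12[G(u+z)+G(u-z)],\qquad v'=\tfrac12[G(v+z)+G(v-z)],$$

$$z'=\tfrac14[G(u+z)-G(u-z)+G(v+z)-G(v-z)].$$

To find a preimage of $(u',v',z')$, choose branches $\beta_1,\beta_2\in\{\ell,r\}$ and solve

$$\beta_1(u'+d_1)-\beta_1(u'-d_1)=\beta_2(v'+d_2)-\beta_2(v'-d_2),\qquad d_1+d_2=2z'. \tag{13}$$

The preimage is then given by $u\pm z=\beta_1(u'\pm d_1)$ and $v\pm z=\beta_2(v'\pm d_2)$.

Let $\gamma_1,\dots,\gamma_4$ be the slopes of $G$ at the four fields. On the span, $Df$ is the block $\frac14\sum_k\gamma_kq_kq_k^T$, with $q_k=(1,\pm1,\pm1)^T$. On the other coordinates it is multiplication by the mean slope $\bar\gamma$. If all slopes have one sign, then $\|Df^{-1}\|\le1/\min_k|\gamma_k|$. In general the block has cofactors $O(w^{-2})$, and the Cauchy–Binet formula gives

$$\det=\tfrac14\sum_{j<k<l}\gamma_j\gamma_k\gamma_l.$$

So for mixed signs it suffices that $|\det|\ge cw^{-2}$ and $|\bar\gamma|\ge c$. Put $D=\sqrt{\ln(1/w)}$. In step $k$ the branches refer to the width $\omega_k$.

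*Step 1.* Take $m^2=0$, $m^3+m^1=r(x)$ and $m^3-m^1=\ell(x)$. The fields are $r(x)$ and $-\ell(x)$, each twice, so the image is $xe_3$. The slopes are $\gamma\asymp-1/w$ and $\gamma'\asymp1/w$. By Eq. (11), $\bar\gamma=(\gamma+\gamma')/2\asymp1/w$, and $\det=\gamma\gamma'\bar\gamma\asymp-w^{-3}$. This defines $n_1$.

*Step 2.* In the plane $m^2=0$ the map acts as $G$ on each of $m^3\pm m^1$. Apply $\ell$ to both. The results are $\asymp w$ and $\asymp w^2$, and all slopes are $\asymp1/w$. Thus $n_2$ has $u=v=X$ and $z=Y$, with $X\asymp Y\asymp w$.

*Step 3.* Solve Eq. (13) for the target $(X,X,Y)$, with $\beta_1=r$, $\beta_2=\ell$ and $d_1\in[-X/2,0]$. At $d_1=0$ the left side minus the right side is $\asymp-w^2$. By Eqs. (9) and (10), its derivative in $d_1$ is $\asymp-1/D$ throughout. Since $w^2D\ll X$, there is exactly one root.

At the resulting point $n_3$ we have $u=\theta+o(1)$. Since $\ell$ is odd,

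$$2v=\ell(d_2+X)-\ell(d_2-X)\asymp w^2,\qquad 2z=\ell(X+d_2)-\ell(X-d_2)\asymp w^2.$$

Two slopes are $\asymp-D$ and two are $\asymp1/w$. Hence $\bar\gamma\asymp1/w$ and $\det\asymp-Dw^{-2}$.

*Step 4.* The target now has $u'=\theta+o(1)$ and $v'\asymp z'\asymp w^2$. Take $\beta_1=\beta_2=r$ and $d_2\in[0,v'/2]$. At $d_2=0$ the left side of Eq. (13) minus the right side is $\asymp-w^3$. Its derivative in $d_2$ is $\asymp1/(wD)$. Since $w^4D\ll v'$, there is exactly one root. All four fields are $\theta+O(wD)$, so $n_4=\theta e_1+o(1)$. All slopes are negative, with modulus at least $cw$.

The roots are unique and simple, which gives continuity. Finally, at each of the four points some field has $H\ge3\theta/4$. In steps 1, 2 and 4 this is because one output is at least $3\theta/4$. In step 3 it is because $v\pm z=O(w^2)$. So $\langle H\rangle\ge3\theta/16$. ∎

These orbits survive errors which may depend on the entire past.

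**Lemma 4.** *Let $m_t(y)\in\mathbb R^p$ and admissible widths $\omega_t(y)$, $t\ge0$, be continuous functions of $y$ on $|y|\le2$, with $m_0(y)=y$. Suppose that the errors $\Delta_t=m_{t+1}-f_{\omega_t}(m_t)$ have norm at most $w^{20}$. For every itinerary and every $T$ there is a $y$ such that, for all $t\le T$, $\langle H_{\omega_t}(\xi\cdot m_t)\rangle\ge\theta/8$ and*

$$m_t=R_{\mu(t)}(m_{t+1}-\Delta_t)\qquad\text{whenever }\mu(t)=\mu(t+4). \tag{14}$$

*Proof.* Prolong forever the run containing $T+4$, and then enlarge $T$. We may thus assume that the itinerary is constant from $T-13$ on.

Choose arbitrary trial data $(\tilde\Delta_t,\tilde\omega_t)_{t\le T}$, with $|\tilde\Delta_t|\le w^{20}$ and admissible widths. These data range over a compact convex set. Starting from $\tilde m_{T+1}=\theta e_{\mu(T)}$, we solve

$$f_{\tilde\omega_t}(\tilde m_t)=\tilde m_{t+1}-\tilde\Delta_t$$

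backward. When $\mu(t)=\mu(t+4)$ we use the holding branch. Each run has at least nine such times. By Eq. (12), the first point of a run of concept $\nu$ is therefore $xe_\nu+O(w^9)$, where $x=\theta+O(w)$ is its $\nu$th coordinate.

For the four preceding times we use the inverses of Lemma 2 at the points $n_1,\dots,n_4$ of Lemma 3. They have radii at least $cw^4$ and Lipschitz constants $O(1/w)$. They can thus be applied in succession, and the $k$th result is $n_k+O(w^{9-k})$. The last is within $o(1)$ of $\theta e_\mu$, where $\mu$ is the preceding concept. So the construction continues with $R_\mu$.

We end with a point $\tilde m_0$ which depends continuously on the trial data. Map these data to the true data $(\Delta_t(y),\omega_t(y))_{t\le T}$ at $y=\tilde m_0$. By Brouwer's theorem this map has a fixed point. At the fixed point, induction on $t$ gives $m_t(y)=\tilde m_t$, and Eq. (14) follows.

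The activity bound at the switching times follows from Lemma 3, since $H'=O(1/w)$. At the holding times, $\langle H\rangle\ge e_{\mu(t)}\cdot f_{\omega_t}(m_t)\ge\theta-2\delta\ge\theta/2$. ∎

*Proof of Theorem 1.* Start the network at $\sigma_1=G_w(\Xi y)$. Put $m_0=y$, $m_t=M_t$ for $t\ge1$, and $\omega_t=w$. By Lemma 1(ii) and (iv), the hypotheses of Lemma 4 hold, on an event which does not depend on the itinerary. Equations (12) and (14) give Eq. (5) up to any time $T$. The sets of initial states satisfying Eq. (5) up to time $T$ are thus nonempty, compact and nested. Any point of their intersection follows the whole itinerary. ∎

## V. Connected dynamics

For the matrix $J^0$ the overlaps obey $M_{t+1}=\hat f(M_t)$ exactly, and $h_t=\Xi M_t$. It suffices to construct chains of preimages under $\hat f$.

Each backward step of Sec. IV has an exact counterpart. If $R$ is the local inverse of $f_w$ used there, apply Brouwer's theorem to $m\mapsto R(y-\hat f(m)+f_w(m))$ on $|m|\le2$. This gives a solution of $\hat f(m)=y$ of the form $R(y-\Delta)$, with $|\Delta|\le w^{20}$.

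We first go back to a very small overlap.

**Lemma 5.** *There are $n=O(1/w)$ and numbers $g_1>\dots>g_n=g$, with $cw^3\varepsilon\le g\le w^2\varepsilon$, such that w.h.p. every $y_0=\theta e_\mu+O(w)$ has successive $\hat f$-preimages $y_j=g_j(e_\mu+O(w))$, $1\le j\le n$.*

*Proof.* Lemma 2 at $\ell(\theta)e_\mu$ gives $y_1$, with $g_1=\ell(\theta)\asymp w$. Put $K=G'(0)\asymp1/w$ and $g_j=g_1K^{1-j}$. Let $n$ be the first index with $g_n\le w^2\varepsilon$. Since $\varepsilon\ge e^{-5/w}$, we have $n=O(1/w)$.

Suppose $g/2\le|y|=O(w)$. Recall that $f(0)=0$ and $Df(0)=KI$. By Taylor's formula and Lemma 1(ii), on the ball $|m|\le2|y|/K$ we have

$$|\hat f(m)-Km|\le(A|y|+w^{40})|y|.$$

So $m\mapsto m-(\hat f(m)-y)/K$ maps this ball into itself. A fixed point is a preimage of $y$ with $|Km-y|\le(A|y|+w^{40})|y|$. Inductively, $y_j/g_j$ changes by $O(g_j+w^{40})$ at step $j$. These changes sum to $O(w)$. ∎

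Such a small overlap has exponentially many preimages.

**Lemma 6.** *W.h.p. the following holds for every $\mu$, every $y=g(e_\mu+O(w))$, and every word $\tau$ which differs from $\xi^\mu$ on a set $S$ of at most $\varepsilon N$ sites. There is an $m$ with $\hat f(m)=y$ and $|m-\theta e_\mu|<\delta$, such that $\tau_i\,\xi_i\cdot m>\theta$ at all but $Aw\varepsilon N$ sites.*

*Proof.* Put $\Gamma=\Xi\Xi^T/p-I$. We need the restricted isometry property [23]: w.h.p.,

$$\|\Gamma_{BB}\|\le\alpha^{1/3}\quad\text{for every set }B\text{ of at most }2\alpha^2N\text{ sites}. \tag{15}$$

To see this, apply Eq. (8) to the $p\times|B|$ matrix with columns $\xi_i$, $i\in B$, taking $t=\alpha^{2/5}\sqrt p$. Each set fails with probability at most $2e^{-\alpha^{9/5}N}$, and there are $\exp[O(\alpha^2\ln(1/\alpha))N]$ sets.

*The potential.* The function $V(h)=\int_h^\infty G$ is even, decreases with $|h|$, and is at most $\theta$. For $h=\theta+wz$ with $z\ge0$, the estimates of Sec. IV give $|G'(h)|\le2\varphi(z)/w$ and

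$$V(h)\ge\tfrac w2\Phi(-z-1)\ge\tfrac w2\varphi(z+2)\ge cw\,\varphi(z)^2.$$

It follows that $V\ge cw$ on $[-\theta,\theta]$, and that

$$V\ge cw^3\,(G')^2\quad\text{everywhere}. \tag{16}$$

Let $\chi(h)=c_0(1-h^2/w^2)_+^2$, with a constant $c_0>0$ so small that $|\chi'|\le G'/2$ on $[-w,w]$. Define $U(h)=V(h)+\int_h^\infty\chi$. This $C^2$ function satisfies $V\le U\le2$ and

$$U\ge cw\ \text{ for }h\le\theta,\qquad U''\le-c/w\ \text{ for }|h|\le w,\qquad U'=-G\ \text{ for }|h|\ge w. \tag{17}$$

Thus $U$ penalizes fields of the wrong sign, but it alters the force only where it is strongly concave. We minimize

$$E(m)=W(m)+y\cdot(m-\theta e_\mu),\qquad W(m)=\frac1N\sum_iU(\tau_i\,\xi_i\cdot m),$$

over the ball $|m-\theta e_\mu|\le\delta$.

*A trial point.* Let $q_i=\xi_i^\mu$ on $S$ and $q_i=0$ elsewhere. Define

$$m^*=(\theta+\delta/50)\,(e_\mu-2\Xi^Tq/p),\qquad\text{so that}\qquad\Xi m^*=(\theta+\delta/50)(\tau-2\Gamma q).$$

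By Eq. (15), $|\Xi^Tq/p|^2\le2|S|/p=O(\alpha^4)$, so $m^*$ lies in the ball.

Call a site bad if $|(\Gamma q)_i|>\delta/400$. For any set $B$ of at most $\alpha^2N$ bad sites, Eq. (15) on $B\cup S$ gives $|B|=O(\alpha^{2/3}\varepsilon N)$. This is much less than $\alpha^2N$, so it bounds the total number of bad sites. At every other site $\tau_i\,\xi_i\cdot m^*\ge\theta+\delta/100$, where $U\le e^{-c/w^2}$. The two bounds on $\alpha$ now give

$$W(m^*)\le O(\alpha^{2/3}\varepsilon)+e^{-c/w^2}=o(g),\qquad E(m^*)=g\,(\delta/50+o(1)).$$

*The minimum is interior.* Let $m=\theta e_\mu+v$ with $|v|=\delta$. If $v^\mu\ge\delta/10$, then $E(m)\ge g(\delta/10-o(1))>E(m^*)$.

Otherwise consider $x_i=\xi_i^\mu\,\xi_i\cdot v$. By Lemma 1(i) and (iii), the site average of $x_i$ is at most $\delta/10+o(1)$, that of $|x_i|$ is at least $\delta/2$, and that of $x_i^2$ is at most $2\delta^2$. The negative part of $x_i$ therefore averages at least $\delta/6$. By the Cauchy–Schwarz inequality, $x_i<0$ for at least $N/72$ sites. Those outside $S$ have $\tau_i\,\xi_i\cdot m<\theta$. By Eq. (17), $W(m)\ge cw$, and again $E(m)>E(m^*)$.

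So a minimizer $m$ is interior, and $W(m)\le E(m^*)+2g\delta\le g$. Put $h_i=\tau_i\,\xi_i\cdot m$. By Eq. (17), the number of sites with $h_i\le\theta$ is at most $gN/(cw)=O(w\varepsilon N)$.

*The penalty exerts no force.* Suppose $|h_i|\le w$ for some $i$. The second derivative of $E$ in the direction $\xi_i/p$ is nonnegative, that is,

$$U''(h_i)+\sum_{j\ne i}U''(h_j)\,\Gamma_{ji}^2\ge0. \tag{18}$$

Let $B$ be the set of sites with $U''(h_j)>\alpha$. There $U''=-G'$, so Eq. (16) gives $U(h_j)\ge cw^3\alpha^2$. Since $W(m)\le g$, we obtain $|B|=O(\alpha^3N/w)\le\alpha^2N$. By Eq. (15) on $B\cup\{i\}$, these sites contribute $O(\alpha^{2/3}/w)$ to Eq. (18).

The remaining sites contribute at most $\alpha|\Xi\xi_i|^2/p^2\le2$, by Lemma 1(i). But $U''(h_i)\le-c/w$, which contradicts Eq. (18) for small $w$.

Hence $U'(h_i)=-G(h_i)$ at every site. As $G$ is odd, the equation $\nabla E(m)=0$ is exactly $\hat f(m)=y$. ∎

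*Proof of Theorem 2.* Let $\tau^j$ be near the concept $\mu_j$. Starting within $o(1)$ of $\theta e_{\mu_j}$, take the following preimages:

1. one holding step, which reaches $\theta e_{\mu_j}+O(w)$;
2. the $n$ steps of Lemma 5;
3. the step of Lemma 6 for the word $\tau^j$;
4. nine holding steps;
5. the four switching steps toward $\mu_{j-1}$, as in Lemma 4, or four more holding steps if $\mu_{j-1}=\mu_j$.

This block has $L=n+15$ steps and ends within $o(1)$ of $\theta e_{\mu_{j-1}}$. For finitely many words, concatenate the blocks so that the point given by Lemma 6 for $\tau^j$ falls at time $jL$. Before time $L$ use holding steps, down to a point $m_0$. The orbit of $\sigma_1=G(\Xi m_0)$ has exactly these overlaps. The conditions in (a) are closed, so compactness gives an orbit for an infinite sequence.

For (b), take the set of states whose whole forward orbit satisfies $M^\mu\ge g/2$ and $|M^\perp|\le M^\mu/2$. It is compact and forward invariant. These closed conditions hold along all the chains built with $\mu_j\equiv\mu$, so the set contains their limit orbits.

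Fix $k=\lfloor\varepsilon N\rfloor$ sites. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ words which agree with $\xi^\mu$ off these sites and have mutual distances at least $k/4$. This distance exceeds $2Aw\varepsilon N$. So two states displaying different words have fields which differ by at least $2\theta$ at some site. Since $\|J^0\|\le2$, the states are at least $\theta$ apart.

All sequences of these words occur, one word every $L$ steps. The topological entropy is therefore at least $k/(8L)\ge cw\varepsilon N$.

Finally, the entropy of a map with Lipschitz constant $\Lambda\ge1$ on a compact set is at most $\ln\Lambda$ times the upper box dimension of the set [24, Theorem 3.2.9]. Here $\Lambda=A/w$. Applied to the invariant set, this gives the bound on its dimension. Applied to $[-1,1]^N$, it gives the upper bound on the entropy. ∎

## VI. Diluted dynamics

We now prove Theorem 3. Its hypotheses give $\alpha\le w^2\le2\alpha$ and $(sb^2)^{-1/2}\le w^{50}$. Let the list lie among the first $k\ge3$ concepts, and work in $\mathbb R^k$. Put $\zeta_i^\mu=(sb)^{-1}\sum_\rho\eta_i^{\mu\rho}$. Start from

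$$\sigma_{i1}=F_\theta(\zeta_i\cdot m_0+wz_i),$$

with independent standard Gaussians $z_i$. Let $m_t$, $Q_t$ and $M_t$ denote the limiting site averages of $\zeta_i\sigma_{it}$, $\sigma_{it}^2$ and $\xi_i\sigma_{it}$. With $Q_0=1$ and $\omega_t=w\sqrt{Q_t}$, they obey

$$m_{t+1}=\langle\zeta\,G_{\omega_t}(\zeta\cdot m_t)\rangle,\quad Q_{t+1}=\langle H_{\omega_t}(\zeta\cdot m_t)\rangle,\quad M_{t+1}=\langle\xi\,G_{\omega_t}(\zeta\cdot m_t)\rangle. \tag{19}$$

This is the recursion of Refs. [3,5] with $k$ condensed concepts, and we recall why it is exact. As $N\to\infty$ at fixed $C$ and $t$, the ancestors of a neuron form a tree with Poisson$(C)$ offspring, and two neurons have disjoint trees. Site averages thus converge in probability to expectations at the root $i$. The inputs $j$ of the root are i.i.d. and independent of its own patterns.

Now let $C\to\infty$ and argue by induction on $t$. By the law of large numbers and the symmetry among examples, the first $k$ concepts contribute $\zeta_i\cdot m_t$ to the field. The remainder is $C^{-1}\sum_j\sum_{\mu>k}\sigma_{jt}X_{ij}^\mu$. Reversing a concept $\mu>k$, with its examples, throughout the subtree of $j$ leaves $\sigma_{jt}$ unchanged. We may therefore attach independent fair signs to the terms $(j,\mu)$ without changing the joint law.

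Given everything but these signs, the terms are bounded by $1/(Cb^2)$. Their total variance tends in probability to $\alpha Q_t\langle(X_{ij}^\mu)^2\rangle=w^2Q_t>0$. By Lindeberg's theorem the remainder becomes a Gaussian, independent of the first $k$ concepts and their examples at the root. Since $F_\theta$ is continuous almost everywhere, Eq. (19) follows. The same reversal shows that the overlaps with $\mu>k$ vanish.

The coordinates of $\zeta-\xi$ are independent and centered, with $L^4$ norm $O(w^{50})$. Hence $(\zeta-\xi)\cdot u$ has $L^4$ norm $O(w^{50})|u|$. By Hölder's inequality, for $|m|\le2$ and admissible $\omega$, the map

$$\Delta(m)=\langle\zeta\,G_\omega(\zeta\cdot m)\rangle-f_\omega(m)$$

and its derivative are $O(w^{48})$. Also $|m_t|\le2$ and $|M_t-m_t|=O(w^{50})$ for $t\ge1$.

Temporarily replace $\omega_t$ by the admissible width $w\sqrt{\max(Q_t,\theta/16)}$. Lemma 4 then supplies an $m_0$ for any itinerary and any $T$. Along this orbit $Q_{t+1}\ge\theta/8-o(1)>\theta/16$. So the replacement has no effect, and the true overlaps follow the itinerary.

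It remains to make the other initial overlaps small. The map $\Delta$ preserves each axis, so $|\Delta(m)^\perp|\le|m^\perp|$. At the holding times of the first run, Eqs. (12) and (14) give

$$|m_t^\perp|\le Aw\,(|m_{t+1}^\perp|+|m_t^\perp|),\qquad\text{hence}\qquad|m_t^\perp|\le\tfrac12|m_{t+1}^\perp|.$$

The map from $m_0$ to $M_1$ also preserves the axes and is $O(1/w)$-Lipschitz. A long enough first run therefore gives $|M_1^\perp|<\epsilon_0$, whatever the value of $T$. ∎

## VII. Repellers and conclusions

The boundary $\theta=1$ in Theorem 1 is sharp. Let $\theta>1$ and $d=\min(1,\theta-1)/2$, and suppose $|m-e_\mu|\le d^2/8$. We have $G(\xi\cdot m)=\xi^\mu+o(1)$ unless $|\xi\cdot(m-e_\mu)|>d$, an event of probability at most $3|m-e_\mu|^4/d^4$. Bessel's inequality gives

$$|f(m)-e_\mu|\le\big\langle(G(\xi\cdot m)-\xi^\mu)^2\big\rangle^{1/2}\le o(1)+\frac{\sqrt3}4\cdot\frac{d^2}8.$$

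Lemma 1 does not use $\theta<1$, so under condition (6) the overlaps of the network w.h.p. never leave this ball. At high gain and small load, a retrieved concept is thus kept forever when $\theta>1$, while every itinerary is possible when $\theta<1$.

Theorem 3 shows that the conjecture of Ref. [5] cannot hold for all initial states which are close to being correlated with the seed alone. The network studied there is capable of sequential generalization. Theorem 2 shows that, in the plain connected analog network, a single overlap hides an invariant set whose dimension grows linearly with $N$. This is not chaos of isolated self-coupled neurons, since $\alpha\sup|G'|\ll1$.

Our orbits pass near repellers, and we have not shown that they attract typical initial states. In a related single-pattern model, the unstable retrieval fixed point is seen numerically to join the strange attractor when its two bands merge [6]. This suggests that the switching orbits lie close to the observed chaos, but we have not proved it.

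The admissible loads are very small, and we have not optimized the exponents. The chaotic window reported in Ref. [5] is about $0.30<\theta<0.48$ in our units, but we make no claim at the load used there. Theorem 2 relies on the exact closure of the overlap dynamics for $J^0$. Its extension to zero self-couplings, noisy examples or dilution remains open.
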